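# Gaps in the Sample Complexity of Learning Similarity from Qualitative Distance Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Satoh and Okamoto showed that the weights of a Euclidean distance are PAC-learnable from NEAR/FAR pairs and from triads. In their model the labels are noise-free, the tuples are independent, and the cases within a tuple are drawn independently from one unknown distribution. We classify the number of labeled tuples that this model requires for an *arbitrary* family of distance functions, at error $\epsilon$, at fixed confidence, and with no limit on computation.

For pairs there are three possibilities. The number is $O(1/\epsilon)$, or of order $\epsilon^{-2}$ up to a factor $(\log\log\frac1\epsilon)^3$, or infinite. For triads, up to logarithmic factors, it is $O(1/\epsilon)$, or $\epsilon^{-3/2}$, or between $\epsilon^{-2}$ and $\epsilon^{-3}$, or infinite. Every exponent in $\{3/2\}\cup[2,3]$ is attained by a family of metrics. One combinatorial parameter tells which possibility holds.

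## Introduction

A case-based reasoning system is only as good as its similarity function, and one would like to learn that function from an expert's qualitative judgments. (Satoh & Okamoto 1994) gives a PAC model for this task. Cases are drawn from an unknown distribution $\mathbf P$. A teacher marks pairs drawn from $\mathbf P^2$ as NEAR or FAR, or says for triads $(A,B,C)$ drawn from $\mathbf P^3$ which of $B$ and $C$ is closer to $A$. For weighted Euclidean distances, that paper reduces the problem to half-spaces and applies (Blumer et al. 1989).

Later analyses cover other parametric families, such as Mahalanobis distances (Verma & Branson 2015) and embeddings of a finite set (Alon et al. 2024). In practice one also learns a separate local measure for each attribute (Stahl & Gabel 2003). Families of such measures can have infinite VC dimension. They are not learnable under arbitrary distributions on tuples, but they may be learnable under $\mathbf P^2$ and $\mathbf P^3$. We therefore ask what it costs to learn a general family in the original model.

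The closest work concerns product distributions. (Livni & Mansour 2019) and (Holzman et al. 2026) show that probabilities of events can be estimated uniformly exactly when the VC dimension is bounded on axis-parallel lines. (Coregliano & Malliaris 2024; 2025) shows that the same condition governs learning when *all* tuples from a sample of cases are labeled. It also governs the existence of finite covers, as does a slice-wise condition in (Chernikov & Towsner 2025). With the covering method of (Benedek & Itai 1991), these results essentially decide when our sample size is finite, and we claim no novelty for that criterion. To our knowledge, they leave open which rates can occur for independently labeled tuples. The trichotomy of (Bousquet et al. 2021) concerns a different quantity, the learning curve of each fixed distribution.

In this paper, we show that the possible rates are separated by gaps. For example, let cases have $n\ge2$ real attributes, and let the teacher transform the $i$-th axis by an unknown increasing function $\varphi_i$ before marking pairs.

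1. If the $\varphi_i$ are linear and the distance is Euclidean, we are learning weights. The number of pairs needed is of order $1/\epsilon$.
2. If the $\varphi_i$ are arbitrary and the distance is the largest attribute difference, about $1/\epsilon^2$ pairs are necessary and sufficient.
3. If the $\varphi_i$ are arbitrary and the distance is Euclidean, no number of pairs suffices.

We prove that, apart from degenerate families with bounded sample size, *every* family behaves like one of these three. In particular, a family learnable from $o(\epsilon^{-2})$ pairs under the distributions $\mathbf P^2$ is learnable from $O(1/\epsilon)$ pairs under all distributions on pairs. For triads, there are two gaps followed by a continuum of exponents.

## Formal Problem Description

Let $X$ be a set of cases, $k\ge2$, and $H$ a nonempty class of functions $X^k\to\{0,1\}$. We identify such functions with sets. A family of distances gives a class in two ways:

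- For pairs, $h(A,B)=1$ iff $dist(A,B)\le D$, where $D$ is a threshold.
- For triads, $h(A,B,C)=1$ iff $dist(A,B)\le dist(A,C)$.

The teacher selects $h\in H$ and a distribution $\mathbf P$ on $X$, and gives $N$ independent tuples from $\mu=\mathbf P^k$ with their labels. The learner may be randomized and may output any function $f$. Let $N(\epsilon)$ be the least $N$ for which some learner achieves $\mu(f\ne h)\le\epsilon$ with probability at least $3/4$, for all $h$ and $\mathbf P$. As usual, repetition and validation give confidence $1-\delta$ at the cost of a factor $O(\log\frac1\delta)$ in our upper bounds. We make the usual measurability assumptions, which are automatic when $X$ is countable.

An *$r$-slice* is the set of tuples obtained by fixing the cases in $k-r$ positions. Let $v_r$ be the supremum of the VC dimensions of $H$ on $r$-slices. Then $v_1\le\dots\le v_k$, and $v_k$ is the VC dimension of $H$. We call $v_1$ the *line dimension*. The *depth* $\rho$ of $H$ is the largest $r$ with $v_r<\infty$, and is $0$ if $v_1=\infty$.

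Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. In this section, $\lesssim$ hides a factor that depends only on $k$.

**Theorem 1** *Let $k=2$. For all sufficiently small $\epsilon$, the following hold.*

1. *If $\rho=2$, then $N(\epsilon)$ is either bounded or $\Theta(1/\epsilon)$, with constants depending on $H$.*
2. *If $\rho=1$, then*
$$\frac1{\epsilon^2}\ \lesssim\ N(\epsilon)\ \lesssim\ \frac{v_1^2}{\epsilon^2}\Big(\log\log\frac1\epsilon\Big)^3 .$$
3. *If $\rho=0$, then $N(\epsilon)=\infty$.*

*The lower bounds hold even if the learner knows $\mathbf P$.*

We prove the lemmas for general $k$, since the next section needs them. A family is *$\eta$-separated* if any two of its members differ on a set of measure greater than $\eta$. We use five known facts. In the first four, the class has VC dimension at most $d$, where $d\ge1$.

- **(F1)** On $m$ points the class has at most $\sum_{i\le d}\binom mi$ patterns. This is at most $(em/d)^d$ for $m\ge d$ (Sauer 1972).
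- **(F2)** For $0<\eta\le1$, an $\eta$-separated subfamily has log-size $\lesssim d\log(2/\eta)$ (Haussler 1995).
- **(F3)** The subgraph of the Boolean cube induced by the patterns has an orientation with out-degrees at most $d$. Consequently, $N$ examples allow expected error $O(d/N)$ (Haussler et al. 1994).
- **(F4)** If $\hat Q$ is the empirical distribution of $m\ge2$ points from $Q$, then $\sup_F(Q(F)-2\hat Q(F))_+$ and $\sup_F(\hat Q(F)-2Q(F))_+$ have expectations $\lesssim d\log m/m$. This follows from the relative deviation bounds (Boucheron et al. 2005).
- **(F5)** Minimize the empirical error on $N$ examples over a finite class $\mathcal N$ whose best member has error $e_0$. With probability $0.99$, the result has error $\lesssim e_0+(1+\log|\mathcal N|)/N$. This follows from Chernoff bounds.

### Separated families inside a small set

The first lemma is a form of the noise-tolerant one-inclusion predictor; compare (Long 1999).

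**Lemma 1** *Let $G$ be a class of VC dimension at most $g$ on a finite set, where $g\ge1$. There is a deterministic predictor with the following property. For any distribution $Q$ and any binary function $\phi$, given $t$ independent points labeled by $\phi$, its expected error against $\phi$ is $\lesssim\min_{\psi\in G}Q(\psi\ne\phi)+g/t$.*

**Proof:** List the $t$ points and the test point according to a fixed order of the domain, and let $V\subseteq\{0,1\}^{t+1}$ be the patterns of $G$. For $i\ge0$, let $V_i$ consist of the vectors within Hamming distance $s=2^ig$ of $V$. On $10s$ coordinates, $V_i$ has at most $(10e)^{2s}<2^{10s}$ patterns, so its VC dimension is less than $10s$.

Orient each edge of the cube by applying (F3) to the first $V_i$ that contains both ends. All neighbors of a vector in $V_i$ lie in $V_{i+1}$, so its out-degree is at most $40\cdot2^ig$. Thus a vector at distance $u$ from $V$ has out-degree at most $80(u+g)$.

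If the test point has been seen, repeat its label. Otherwise the known labels specify an edge, and we predict by its head. By symmetry, the probability of error is at most the expected out-degree of the true vector divided by $t+1$. Finally, $\mathbb E u\le(t+1)\,Q(\psi\ne\phi)$ for every $\psi\in G$. □

In the next lemma, it is essential that the logarithm appears only to the first power and depends on the measure of $U$.

**Lemma 2** *Let $\nu$ be a product of $k\ge1$ finitely supported distributions. Let $\mathcal F$ be a class of subsets of $U$ with line dimension at most $g$, where $g\ge1$. For $0<\eta\le1$, every $\eta$-separated $\mathcal N\subseteq\mathcal F$ satisfies*
$$\log|\mathcal N|\ \lesssim\ g^k\eta^{1-k}\log\big(2+\nu(U)/\eta\big).$$

**Proof:** For $k=1$, the claim is trivial if $\nu(U)\le\eta$. Otherwise, apply (F2) to $\nu$ conditioned on $U$.

For $k>1$, write a tuple as $(x,y)$, where $y$ is the last coordinate. Let $\eta'$ be a small constant multiple of $\eta$, and let $t=\lceil g/\eta'\rceil$.

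1. For each $y$, fix a maximal $\eta'$-separated family $\mathcal N_y$ among the sections $F^y=\{x:(x,y)\in F\}$, $F\in\mathcal F$. By induction and Jensen's inequality,
$$\mathbb E_y\log|\mathcal N_y|\lesssim g^{k-1}\eta^{2-k}\log\big(2+\nu(U)/\eta\big).$$
2. For $F\in\mathcal N$, form $\tilde F$ by replacing each section with a nearest member of $\mathcal N_y$. Then $\nu(F\triangle\tilde F)\le\eta'$.
3. Draw $y_1,\dots,y_t$ from the last factor of $\nu$. For each $x$, apply Lemma 1 to the restriction of $\mathcal F$ to the line $\{(x,\cdot)\}$, with the labels $\tilde F(x,y_j)$. The predictions form a set $\hat F$, which is determined by the sections $\tilde F^{y_j}\in\mathcal N_{y_j}$. We have $\mathbb E\,\nu(\hat F\triangle F)\lesssim\eta'$, and we choose $\eta'$ so that this expectation is at most $\eta/8$.

Call $F$ *recovered* if $\nu(\hat F\triangle F)\le\eta/2$. Each $F$ is recovered with probability at least $3/4$. So with probability at least $1/2$, at least half of $\mathcal N$ is recovered. With probability at least $2/3$,
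$$\sum_j\log|\mathcal N_{y_j}|\le3t\,\mathbb E_y\log|\mathcal N_y|.$$
Fix $y_1,\dots,y_t$ for which both events hold. Distinct recovered sets have distinct $\hat F$, so $|\mathcal N|\le2\prod_j|\mathcal N_{y_j}|$. □

### The gap

**Lemma 3** *Fix $\mathbf P$, and let $S$ be a set of $s\ge16$ tuples, each of probability at least $p$. Suppose that $2^{s-1}$ members of $H$ have distinct patterns on $S$, and that they all agree outside a set $W$ of probability at most $w$. Then $N(\epsilon)>s/(80w)$ for $\epsilon\le ps/4$.*

**Proof:** Choose the target uniformly among these members, and let $N\le s/(80w)$. With probability at least $3/4$, at most $s/20$ examples fall in $W$. Given such a sample of tuples and the learner's coins, there are at most $2^{s/20}$ possible outputs. Each output is within Hamming distance $s/4$ of at most $2^{0.82s}$ patterns on $S$. The success probability is therefore at most $1/4+2^{1-0.13s}<3/4$. □

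A large shattered set does not by itself meet the conditions of Lemma 3. A product distribution that charges its tuples also charges their recombinations, and the labels of those may reveal the target. The next lemma shows that these labels can be frozen, except on a set of small probability.

**Lemma 4** *Let $\rho<k$ and $m\ge16$. Then $N(\epsilon)>m^{\rho+1}/(80\cdot2^k)$ for $\epsilon\le k^{-k}m^{-\rho}/4$.*

**Proof:** For arbitrarily large $M$, some $(\rho+1)$-slice contains shattered tuples $z_1,\dots,z_M$. Write $z_i(p)$ for the $p$-th case of $z_i$. We shall select distinct indices $i_1,\dots,i_m$, and let $\mathbf P$ be the distribution of $z_{i_s}(p)$ for uniform $(p,s)\in[k]\times[m]$. A tuple from $\mathbf P^k$ then comes from a uniform *address*
$$\omega=\big((p_1,s_1),\dots,(p_k,s_k)\big).$$

Call $\omega$ *crowded* if some value occurs more than $\rho$ times among $s_1,\dots,s_k$. This has probability at most $2^km^{-\rho}$. The tuple $z_{i_s}$ is produced whenever $p_j=j$ for all $j$ and $s_j=s$ in the free positions of the slice. So it has probability at least $k^{-k}m^{-\rho-1}$.

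By Lemma 3, it suffices to find the indices together with $2^{m-1}$ members of $H$ that have distinct patterns on $z_{i_1},\dots,z_{i_m}$ and agree at all uncrowded addresses. If $\rho=0$, every address is crowded and any distinct indices will do. Let $\rho\ge1$ and $\eta=(3km)^{-k}/8$.

1. Fix an uncrowded $\omega$ in which $q$ distinct values $s$ occur. The label that $h$ gives to $\omega$ depends on the $q$ corresponding indices $i_s$, so it is a function $h^\omega$ on $[M]^q$. Varying one index moves at most $\rho$ positions of the tuple. Hence $\{h^\omega:h\in H\}$ has line dimension at most $v_\rho$.
2. By Lemma 2, this class has an $\eta$-cover under the uniform distribution whose size is bounded independently of $M$. Group the members of $H$ by their nearest cover elements, for all uncrowded $\omega$ at once. The number $L$ of groups is bounded independently of $M$. For two members of one group and any uncrowded $\omega$, the functions $h^\omega$ are within $2\eta$.
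3. Some group has at least $2^M/L$ patterns on $z_1,\dots,z_M$. For large $M$, (F1) shows that it shatters $\{z_i:i\in J\}$ for some $J$ with $|J|\ge M/3$. In this group, fix one member $h_0$, and a member $h_\sigma$ realizing each $\sigma\in\{0,1\}^J$.
4. Draw $\sigma$ uniformly, and draw $i_1,\dots,i_m$ independently and uniformly from $J$. The probability that $h_\sigma$ and $h_0$ differ at some uncrowded address is at most $(km)^k\cdot3^k\cdot2\eta=1/4$. The probability of a repeated index is at most $3m^2/M$, which is at most $1/4$ for large $M$.

So there are distinct indices such that, for at least half of all $\sigma$, the function $h_\sigma$ agrees with $h_0$ at every uncrowded address. The restriction of $\sigma$ to these indices is uniform. These $h_\sigma$ therefore realize at least $2^{m-1}$ patterns. □

### The learner

Given $m$ tuples, let $\hat\mu$ be the product of their $k$ empirical marginals. The next lemma is a multiplicative form of the estimates in (Livni & Mansour 2019; Holzman et al. 2026). Choosing representatives on a recombined sample also follows the latter paper.

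**Lemma 5** *Let $\mathcal F$ have line dimension at most $d$, where $d\ge1$, and let $m\ge2$. Except with probability $\lesssim d\log m/(m\eta)$, all $F\in\mathcal F$ satisfy*
$$\mu(F)\le2^k\hat\mu(F)+\eta\quad\text{and}\quad\hat\mu(F)\le2^k\mu(F)+\eta.\tag{1}$$

**Proof:** Let $\mu_i$ have empirical marginals in the first $i$ positions and $\mathbf P$ in the others. Then $\mu_{i-1}(F)-2\mu_i(F)$ is an average, over lines in direction $i$, of the first difference in (F4). The averaging measure is independent of the $i$-th empirical marginal. Moving the supremum inside the average gives
$$\mathbb E\sup_F\big(\mu_{i-1}(F)-2\mu_i(F)\big)_+\lesssim d\log m/m.$$
The same holds with $\mu_{i-1}$ and $\mu_i$ exchanged. Chain these bounds and apply Markov's inequality. □

Minimizing the error over a single cover would lose a factor $\log(1/\epsilon)$ through Lemma 2. We instead find a rough predictor $f$, and repeatedly shrink a region $U$ that contains almost all of its errors. The shrinking uses an asymmetric version of weighted majority (Littlestone & Warmuth 1994). The progress made on each mistake cancels the logarithm in Lemma 2.

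**Lemma 6** *Let $v_1\le g$, where $1\le g<\infty$. For $\epsilon$ below a constant depending only on $k$,*
$$N(\epsilon)\lesssim(g/\epsilon)^k\big(\log\log\tfrac1\epsilon\big)^{k+1}.$$

**Proof:** Let $c_0>0$ be a small constant, and put
$$R=\lceil2\log\log\tfrac1\epsilon\rceil,\qquad\eta=c_0\epsilon/R,\qquad N_0=\lceil(g/\eta)^k\rceil,$$
$$\tau=\eta\log^2\tfrac1\eta,\qquad K_*=\big(2^{k+1}\log^2\tfrac1\eta\big)^4.$$

Given $f$ and $U$, write $E_{h'}=\{z\in U:h'(z)\ne f(z)\}$ for $h'\in H$. These sets have line dimension at most $g$. The procedure $\mathrm{Cover}(f,U,b)$ draws $N_0$ fresh tuples and forms $\hat\mu$. It returns a maximal $\eta$-separated subfamily, under $\hat\mu$, of $\{E_{h'}:\hat\mu(E_{h'})\le b\}$. If that class is empty, it returns $\{\emptyset\}$. Figure 1 shows the algorithm.

```
Learn_by_shrinking(ε, g)
begin
  U := X^k;  K := 1/η
  f := the member of Cover(0, U, 1) with fewest errors
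       on N0 fresh examples
  while K ≥ K*
    θ := K^(-1/4)
    give weight 1 to each member of Cover(f, U, τ)
    for i = 1, ..., N0
      U_i := the tuples contained in at least a fraction θ
             of the members, by weight
      receive a fresh example (z, h(z))
      if z ∈ U, h(z) ≠ f(z) and z ∉ U_i            (a miss)
        multiply by θ the weight of each member not containing z
    U := U_i for a uniformly random i;  K := √K
  output the function f XOR E, for E in Cover(f, U, 1),
       with fewest errors on R·N0 fresh examples
end
```

Figure 1: algorithm for classes of finite line dimension

The loop runs at most $\log\log(1/\eta)\le R$ times, so $O(RN_0)$ tuples are used. We check the error in four steps.

**1. The covers.** A call of Cover is *good* if (1) holds for $U$, for all $E_{h'}$, and for their pairwise symmetric differences. By (F1), this class has line dimension $O(g)$. Since $k\ge2$, Lemma 5 shows that each call fails to be good with probability $\lesssim\eta\log(1/\eta)$. For small $\epsilon$, all calls are good with probability $0.99$.

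Consider a good call with $\mu(U)\le K\eta$ and $K\ge2$. Suppose that $b=1$ or $b\ge2^k\mu(E_h)+\eta$. By Lemma 2, maximality and (1), its output $\mathcal N$ satisfies
$$\log|\mathcal N|\lesssim N_0\eta\log K,\qquad\min_{E\in\mathcal N}\mu(E\triangle E_h)\lesssim\eta,\qquad\max_{E\in\mathcal N}\mu(E)\le2^kb+\eta.\tag{2}$$

**2. The rough predictor.** By (2) and (F5), $\mu(f\ne h)\lesssim\eta\log(1/\eta)$ with probability $0.99$. For small $\epsilon$, this gives $\tau\ge2^k\mu(E_h)+\eta$ in all later calls.

**3. One round.** Suppose that $\mu(U)\le K\eta$ and $K\ge K_*$, and condition on a cover satisfying (2). By Markov's inequality,
$$\mu(U_i)\le2^{k+1}\tau/\theta=(K_*K)^{1/4}\eta\le\sqrt K\,\eta .$$
So the bound $\mu(U)\le K\eta$ is maintained.

Let $E^*$ be the member closest to $E_h$. Let $M^*$ count the examples in $E_h\setminus E^*$, and let $M$ count the misses. A miss multiplies the total weight by at most $2\theta$, and $2\theta\le\sqrt\theta$ because $\theta\le1/4$. The final weight of $E^*$ is at least $\theta^{M^*}$. Hence $\theta^{M^*}\le|\mathcal N|\,\theta^{M/2}$, that is,
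$$M\le2M^*+\frac{8\log|\mathcal N|}{\log K}.$$
By (2), $\mathbb EM\lesssim N_0\eta$. The set $U_i$ is chosen before the $i$-th example, so $\mathbb EM=\sum_i\mathbb E\,\mu(E_h\setminus U_i)$. Thus the errors of $f$ that leave $U$ in this round have expected measure $\lesssim\eta$.

**4. The output.** Summing over the rounds and using Markov's inequality, the errors of $f$ outside the final $U$ have measure $\lesssim R\eta$, except with further probability $0.01$. So the best function $f\oplus E$ has error $\lesssim R\eta$. The last cover has log-size $\lesssim N_0\eta\log K_*\lesssim N_0\eta R$. By (F5), the output has error $\lesssim R\eta=c_0\epsilon$.

The total failure probability is at most $0.04$. A small enough $c_0$ gives error at most $\epsilon$. □

**Lemma 7** *If $\rho=k$, then $N(\epsilon)$ is bounded or $\Theta(1/\epsilon)$.*

**Proof:** The bound $O(1/\epsilon)$ follows from (F3) and Markov's inequality. Consider the positive values of $\mathbf P^k(h\ne h')$, over all $\mathbf P$ and $h,h'\in H$.

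If they are bounded away from zero, then by (F4) a bounded sample suffices for every consistent member of $H$ to have error zero with probability $3/4$.

Otherwise, for small $\epsilon$, take $h,h',\mathbf P$ with a value in $(0,3\epsilon)$. Move $\mathbf P$ linearly toward the uniform distribution on the cases of one tuple where $h\ne h'$. The value ends at $k^{-k}$ or more, so at some point it equals $3\epsilon$. There, any learner fails on $h$ or on $h'$ with probability at least $(1-3\epsilon)^N/2$. This forces $N=\Omega(1/\epsilon)$. □

**Proof of Theorem 1:** Part 1 is Lemma 7. Part 2 follows from Lemma 4 with $m=\lfloor1/(16\epsilon)\rfloor$ and from Lemma 6; here $v_1\ge1$ because $H$ has more than one member. Part 3 is Lemma 4 with $m\to\infty$. □

### Examples

We verify the three examples of the introduction.

1. For weights, $v_2\le n+1$ (Satoh & Okamoto 1994). Distributions concentrated mostly on one case give arbitrarily small positive disagreement, so $N(\epsilon)=\Theta(1/\epsilon)$.
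2. For $\max_i|\varphi_i(A_{(i)})-\varphi_i(B_{(i)})|$, the cases NEAR a fixed case form a box, so $v_1\le2n$. The pairs of points $2j$ and $2j+1$ on the first axis are shattered, so $\rho=1$.
3. For $\sum_i(\varphi_i(A_{(i)})-\varphi_i(B_{(i)}))^2$, take $A=0$ and $B_j=(j,m+1-j,0,\dots,0)$ for $j\in[m]$. Put $\varphi_i(0)=0$, $\varphi_1(j)=\sqrt{j\pm1/3}$, $\varphi_2(j)=\sqrt j$ and $D=m+1$. The choices of signs shatter the pairs $(A,B_j)$, so $\rho=0$.

The factor $v_1^2$ in Theorem 1 cannot be improved in general. Take a disjoint union of $g$-regular bipartite graphs, one on $m+m$ cases for each $m\ge g$. Allow distance 1 or 2 on each edge, give all other pairs of distinct cases distance 2, and let $D=1$. Then $v_1=g$. Lemma 3, with $\mathbf P$ uniform on one graph, gives $N(\epsilon)\gtrsim g^2/\epsilon^2$.

## Extension

We now turn to triads and longer tuples. In this section, hidden constants may also depend on the class.

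**Theorem 2** *Let $1\le\rho<k$. For all sufficiently small $\epsilon$,*
$$\epsilon^{-(\rho+1)/\rho}\ \lesssim\ N(\epsilon)\ \lesssim\ \epsilon^{-k/\rho}\log^{k-\rho+1}\tfrac1\epsilon .$$

**Proof:** The lower bound is Lemma 4 with $m$ of order $\epsilon^{-1/\rho}$.

For the upper bound, let $\eta$ be a small constant multiple of $\epsilon$. Draw $m=O(\epsilon^{-1}\log\frac1\epsilon)$ tuples, so that with probability $0.99$, (1) holds for all sets $F=\{h'\ne h''\}$ with $h',h''\in H$. Take a maximal $\eta$-separated $\mathcal N\subseteq H$ under $\hat\mu$, and minimize the error over $\mathcal N$ on fresh examples. By (F5), it suffices to prove
$$\log|\mathcal N|\lesssim\eta^{-(k-\rho)/\rho}\log^{k-\rho+1}m.\tag{3}$$

Regard $H$ as a class on $[m]^k$, where $\hat\mu$ becomes the uniform measure $\lambda$. Let $\pi$ be a small constant multiple of $\eta^{1/\rho}$. For each position $i$, draw a list $T_i$ of $t$ uniform points of $[m]$, where $t$ is a large constant multiple of $\pi^{-1}\log m$. For $J\subseteq[k]$, let $\lambda_J$ be the product measure that is empirical on $T_i$ for $i\in J$ and uniform elsewhere.

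1. Fix a set $F$ as above and a $\rho$-slice, with free coordinates $x_1,\dots,x_\rho$. Let $F_\rho$ be the part of $F$ in the slice. For $j=\rho,\dots,1$, obtain $F_{j-1}$ from $F_j$ by deleting every section, with $x_1,\dots,x_{j-1}$ fixed, whose density exceeds $\pi^{\rho-j+1}$. Then every section of $F_j$ with $x_1,\dots,x_j$ fixed has density at most $\pi^{\rho-j}$. In particular, $F_0$ has density at most $\pi^\rho$.
2. For a section deleted at step $j$, let $w(x_j)$ be the density of its subsection at $x_j$, divided by $\pi^{\rho-j}$. This function takes values in $[0,1]$, has mean greater than $\pi$, and does not depend on the lists. Its average over the list for that coordinate is at least half its mean, except with probability $e^{-t\pi/8}$. By (F1), only $m^{O(1)}$ functions $w$ arise over all slices and all $F$. So we can fix lists for which none of them fails.
3. Within the slice, the mass deleted at step $j$ is then at most twice the mass that $F$ has when $x_j$ is drawn from its list. Let $I$ be the set of free positions, and let $J$ be disjoint from $I$. Averaging over the fixed coordinates according to $\lambda_J$ gives
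$$\lambda_J(F)\le\pi^\rho+2\sum_{i\in I}\lambda_{J\cup\{i\}}(F).\tag{4}$$

Suppose that $h'$ and $h''$ agree on all $\rho$-slices whose fixed coordinates belong to the lists. Then $\lambda_J(F)=0$ whenever $|J|=k-\rho$. Applying (4) by downward induction on $|J|$ gives $\lambda(F)\lesssim\pi^\rho$, and so $\lambda(F)\le\eta$ by the choice of $\pi$.

The members of $\mathcal N$ therefore have distinct patterns on these slices. There are at most $2^kt^{k-\rho}$ such slices, and each has $m^{O(1)}$ patterns. This proves (3). □

For $\rho=k-1$ the two exponents coincide. For triads, the range left by $\rho=1$ is completely filled.

**Theorem 3** *Let $k=3$. For all sufficiently small $\epsilon$, the following hold.*

1. *If $\rho=3$, then $N(\epsilon)$ is bounded or $\Theta(1/\epsilon)$.*
2. *If $\rho=2$, then $\epsilon^{-3/2}\lesssim N(\epsilon)\lesssim\epsilon^{-3/2}\log^2\frac1\epsilon$.*
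3. *If $\rho=1$, then $\epsilon^{-2}\lesssim N(\epsilon)\lesssim\epsilon^{-3}(\log\log\frac1\epsilon)^4$.*
4. *If $\rho=0$, then $N(\epsilon)=\infty$.*

*Moreover, for every $\alpha\in\{3/2\}\cup[2,3]$, there is a family of metrics on a countable set whose triads satisfy $\epsilon^{-\alpha}\lesssim N(\epsilon)\lesssim\epsilon^{-\alpha}\log^{3\alpha}\frac1\epsilon$.*

**Proof:** Parts 1–4 follow from Theorem 2 and Lemmas 4, 6 and 7. For the last claim, put $\gamma=1-1/\alpha$, so that $\gamma\in\{1/3\}\cup[1/2,2/3]$.

**1. Sparse systems of triples.** For each large $m$, we construct $S_m\subseteq\mathbb Z_m^3$ with three properties:

- $|S_m|\ge m^{3\gamma}/2$.
- Any two coordinates determine at most one member of $S_m$.
- For a constant $c_1$ depending only on $\gamma$, and all sets $Y_1,Y_2,Y_3$,
$$|S_m\cap(Y_1\times Y_2\times Y_3)|\le c_1\big(|Y_1||Y_2||Y_3|\big)^\gamma.\tag{5}$$

For $\gamma=1/3$, take the triples $(x,x,x)$. For $\gamma=2/3$, take all triples with sum zero. Otherwise, put $\kappa=2-3\gamma\in(0,1/2]$ and $c_1=7/\kappa$, and keep each triple with sum zero independently with probability $m^{-\kappa}$. The first property holds with probability tending to one, and the second always holds.

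For (5), consider a grid with side lengths $a\le b\le c$ and volume $V=abc\ge1$. It contains at most $ab\le V^{2/3}$ triples with sum zero. If $c>V^\gamma$, then $ab<V^{1-\gamma}\le V^\gamma$, and (5) holds. If $c\le V^\gamma$, the probability that (5) fails is at most
$$\Big(\frac{e\,ab\,m^{-\kappa}}{c_1V^\gamma}\Big)^{c_1V^\gamma}\le\Big(\frac c{em}\Big)^{7c},$$
because $ab/V^\gamma\le c^\kappa$ and $c_1\ge e^2$. There are at most $(em/c)^{3c}$ grids with given ordered side lengths, and $(c/(em))^c\le1/(em)$. The total failure probability is thus at most $m^3(em)^{-4}$, and $S_m$ exists.

**2. The metrics.** Let $X$ consist of three disjoint copies of $\mathbb Z_m$ for each large $m$, and let $S$ be the union of the $S_m$. Since $3\gamma\ge1$, Hölder's inequality shows that $S$ also satisfies (5).

For $(A,B,C)\in S$, put the pairs $\{A,B\}$ and $\{A,C\}$ in one group. These groups are disjoint. Every other pair of distinct cases forms a group by itself. Assign disjoint nondegenerate subintervals of $[1,2]$ to the groups. Our family consists of all ways to give the pairs distinct distances, each in the interval of its group. These are metrics, since all nonzero distances lie in $[1,2]$.

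The labels on $S$ can be chosen freely. The mirror triple $(A,C,B)$ has the opposite label to $(A,B,C)$. All other labels are the same throughout the family.

**3. The lower bound.** Let $\mathbf P$ be uniform on the $3m$ cases that carry $S_m$. Apply Lemma 3 with $s=|S_m|$, $p=(3m)^{-3}$ and $w=2sp$. It gives $N(\epsilon)\gtrsim m^3$ for $\epsilon\le m^{3\gamma-3}/216$. Hence $N(\epsilon)\gtrsim\epsilon^{-\alpha}$.

**4. The upper bound.** Let the learner use the fixed labels and memorize the labels it has seen. Its expected error is at most
$$2\sum_{z\in S}\mu(z)\,e^{-N\mu(z)}.$$
Triples of $S$ that contain a case of probability below $1/N$ have total mass at most $3/N$, because the other two cases determine that case. Divide the remaining cases into the sets
$$Y_i=\{x:2^{-i-1}<\mathbf P(x)\le2^{-i}\},\qquad0\le i\le\log N .$$
We have $|Y_i|\le2^{i+1}$. With $u=2^{-i-j-l}$, (5) shows that $Y_i\times Y_j\times Y_l$ contributes $\lesssim u^{1-\gamma}e^{-Nu/8}\lesssim N^{\gamma-1}$. The expected error is therefore $\lesssim N^{-1/\alpha}\log^3N$, and Markov's inequality completes the proof. □

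The largest exponent already occurs for a local measure on one ordered attribute.

**Corollary** *Consider all metrics on $\mathbb Z$ for which $dist(A,B)$ strictly increases when the interval between $A$ and $B$ is enlarged. For their triads, and for small $\epsilon$,*
$$\epsilon^{-3}\lesssim N(\epsilon)\lesssim\epsilon^{-3}\big(\log\log\tfrac1\epsilon\big)^4 .$$

**Proof:** The triads labeled 1 form an interval in $B$, the complement of an interval in $C$, and a half-line or the whole line in $A$. So $v_1\le2$, and Lemma 6 gives the upper bound.

For the lower bound, let $\mathbf P$ be uniform on $[m]$. Consider the metrics
$$dist(i,j)=2-\frac1{|i-j|+u_{ij}}\quad(i\ne j),\qquad u_{ij}=u_{ji}\in[0,\tfrac12].$$
They agree on all triads except $(A,A-d,A+d)$, $d\ge1$, and their mirrors. For each $d$, these triads compare consecutive edges of disjoint paths, so their labels can be chosen freely. There are $s=\Theta(m^2)$ of them in $[m]^3$. Apply Lemma 3 with $p=m^{-3}$ and $w=2sp$. □

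## Conclusion

We have classified the sample sizes for learning an arbitrary family of similarity functions from noise-free qualitative information under $\mathbf P^2$ and $\mathbf P^3$. For learnable families with unbounded sample size, pairs allow only the exponents 1 and 2, and triads allow exactly $1$, $3/2$ and the interval $[2,3]$. The exponent 1, found by Satoh and Okamoto for weights, occurs only with finite VC dimension.

We have not determined whether the $\log\log$ factor in Theorem 1 or the logarithms in Theorem 2 are necessary. The learners given here need not run in polynomial time, and noisy teachers are not treated.
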